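# Quantum chains with Gaussian perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** At positive temperature, a one-dimensional system with short-range interactions cannot break a continuous symmetry. At zero temperature it can. The general arguments that rule this out assume a finite compressibility, which is rarely known for an interacting system. In particular, they do not decide whether interacting bosons in a one-dimensional random potential can condense.

We show that an arbitrarily weak Gaussian field makes the assumption unnecessary. In every quantum chain with bonds of strength at most $J$ and noise of strength $\sigma\le J$, the mean compressibility is at most $9J/\sigma^2$, which is the optimal order. If the chain conserves the charge that the noise couples to, then typical charged correlations in the ground state decay at least as a power of the distance, and there is no condensate. The same decay holds for the Bose–Hubbard chain at every repulsion, chemical potential and noise level. The proof takes the change of variables that Kotłowski and Warmuth used for online PCA to second order, and combines it with a decomposition of Brownian motion at its minimum.

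## 1 Introduction

In the *dirty boson* problem, interacting bosons hop along a chain of $L$ sites, each of which carries an independent random potential (Giamarchi and Schulz, 1988; Fisher et al., 1989). A basic question is whether the ground state can *condense*, that is, whether the matrix of correlations $\langle b_x^*b_y\rangle$ can have an eigenvalue of order $L$. More generally, can a disordered quantum chain with a conserved charge break the corresponding $U(1)$ symmetry at zero temperature? The expected answer is no, with correlations that decay at least as a power. As far as we know, the published proofs that cover weak disorder are confined to models that reduce to free fermions.

Low dimension alone does not settle the question. Coleman's (1973) theorem has no general lattice version: the Heisenberg ferromagnet and the chains of Watanabe, Katsura and Lee (2024) have ordered ground states. Disorder can even cause condensation, as it does for non-interacting bosons (Luttinger and Sy, 1973). Pitaevskii and Stringari (1991) observed that a finite *compressibility* excludes order. The compressibility is a second derivative of the lowest eigenvalue of the Hamiltonian, and it has to be bounded without any knowledge of the spectral gap.

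Kotłowski and Warmuth (2015) met the same obstacle in online PCA. They add Gaussian noise to a matrix and need its leading eigenspace to respond mildly to a new instance. A change of variables moves the instance into the density of the noise, and no gap is needed. We apply this idea to a Hamiltonian, where the random potential supplies the noise. Used directly, it bounds the response of $k$ consecutive sites by $O(k^{3/2})$, whereas we need $O(k)$.

In this paper we close that gap. Moving a second derivative onto the density produces the weight $\langle u,g\rangle^2-\|u\|^2$, where $g$ is the noise and $u$ is the direction of the perturbation. We split this weight into one term per site. The term of site $x$ has size $O(u_x^2)$ and is orthogonal to every function of the noise on one side of $x$. It therefore sees only the energy needed to cut the chain at $x$, which is bounded. A deterministic argument then turns the compressibility bound into a power law. For bounded charges the exponent is of order $\sigma/J$, and we assume no translation invariance, integrability or positivity.

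**Related work.** The closest results are the conditional theorem of Pitaevskii and Stringari (1991) and its counterparts for antiferromagnets (Shastry, 1992; Momoi, 1996). They derive the absence of order from a susceptibility bound. We prove such a bound for all chains with Gaussian noise and derive a power law from it. Exponential decay is known under a spectral gap (Hastings and Koma, 2006), for the random XY chain (Klein and Perez, 1990), and for the disordered Tonks–Girardeau gas (Seiringer and Warzel, 2016). In continuum models with soft repulsion, condensation survives in a mean-field scaling (Seiringer et al., 2012), while Kerner and Pechmann (2021) exclude condensation into sufficiently localized states. Infinite-volume disordered ground states are studied by Roon and Schenker (2026). We work in finite volume, with bounds uniform in $L$.

That a random field makes the mean density *continuous* in low dimension is the rounding theorem of Aizenman and Wehr (1990). It was extended to quantum systems by Aizenman, Greenblatt and Lebowitz (2012) and quantified for classical systems by Dario, Harel and Peled (2024). In one dimension we obtain *Lipschitz* continuity, which for free fermions is the estimate of Wegner (1981).

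We borrow two further ideas. The imaginary rotation in Lemma 1 is due to McBryan and Spencer (1977), and Koma and Tasaki (1992) used it for quantum systems at positive temperature. Splitting a Brownian path at its minimum goes back to Williams (1974), and identity (3) below is an instance of the martingales of Azéma and Yor (1979). Extrema of the integrated field also govern the classical random field Ising chain (Fisher, Le Doussal and Monthus, 2001).

**New conjecture.** Our power law concerns the *typical* correlation $\exp\mathbb E\log|\langle b_x^*b_y\rangle|$. For the mean correlation we prove decay to zero, at a logarithmic rate when the charges are bounded. We conjecture that the mean also decays as a power. The missing step is to show that the compressibility is unlikely to be large on many length scales at once.

## 2 Problem setting

Each site $x=1,\dots,L$ carries a finite-dimensional Hilbert space and a Hermitian *charge* $Q_x$ with $\|Q_x\|\le1$. For $u\in\mathbb R^L$ we write $Q(u)=\sum_xu_xQ_x$, and $\|u\|$ denotes the Euclidean norm. The Hamiltonian is
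$$H=H_0+\sigma Q(g),\qquad H_0=\sum_{x=1}^{L-1}h_x+\sum_{x=1}^Lv_x,$$
where $g$ is a standard Gaussian vector and $\sigma>0$. The Hermitian operator $h_x$ acts on sites $x,x+1$ and has norm at most $J$. Since $J$ is only an upper bound, we may assume $J\ge\sigma$. The Hermitian operator $v_x$ acts on site $x$ and may have any norm. Charge is conserved:
$$[h_x,Q_x+Q_{x+1}]=0,\qquad [v_x,Q_x]=0.$$

Fix nonzero operators $A_x$ on site $x$, with $\|A_x\|\le1$, that create charge $\rho>0$. This means $[Q_x,A_x]=\rho A_x$, so that $\rho\le2$. For a unit ground state $\psi$ of $H$, let $\gamma^\psi_{xy}=\langle\psi,A_xA_y^*\psi\rangle$. The *correlation* and the *condensate* are
$$C_{xy}=\sup_\psi|\gamma^\psi_{xy}|,\qquad \Lambda=\sup_\psi\lambda_{\max}(\gamma^\psi).$$
Ground states are taken over all charge sectors, and a chemical potential can be included in the $v_x$.

We call this the *bounded charge* case. It contains the XXZ chain of any spin and anisotropy in a random longitudinal field. Ladders and charge-conserving interactions of finite range reduce to it. One groups the sites into blocks, keeps the component of the noise that is constant on each block, and conditions on the rest, which becomes part of $v_x$.

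In the *Bose–Hubbard* case each site carries a bosonic mode $b_x$, and
$$Q_x=n_x=b_x^*b_x,\qquad A_x=b_x^*,$$
$$h_x=-J(b_x^*b_{x+1}+b_{x+1}^*b_x),\qquad v_x=Un_x(n_x-1)-\mu n_x,$$
with arbitrary $J,U,\sigma>0$ and $\mu\in\mathbb R$.

In both cases let $E(w)=\lambda_{\min}(H_0+Q(w))$. This function is concave, so the second difference
$$D(u)=2E(\sigma g)-E(\sigma g+u)-E(\sigma g-u)$$
is nonnegative. It is our measure of compressibility.

## 3 The decay bound

We work in the bounded charge case until the statement of the main theorem. The first lemma reduces correlations to compressibility. Fix sites $a,a'$ at distance $r\ge2$. Let $\chi_k$ be the indicator vector of $\{x:|x-a|<k\}$, and let $\ell_r=\sum_{k\le r}1/k\ge\log r$.

**Lemma 1.** *For every $g$, every $t\in(0,1]$ and every $\theta>0$,*
$$\log C_{aa'}\le-\rho t\ell_r+\frac t\theta\sum_{k=1}^r\left(\frac{24Jt^2}{k}+D\Big(\frac{\theta\chi_k}{k}\Big)\right).$$

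The proof uses only the variational principle and is given in Appendix A.

To use the lemma we need $\mathbb ED(u)=O(\|u\|^2)$, so that the sum is also of order $\ell_r$. The first-order estimate of Kotłowski and Warmuth gives $\mathbb ED(u)\le\|u\|_1\|u\|/\sigma$, which makes the sum of order $\sqrt r$. The next lemma removes this loss.

**Lemma 2.** *For every $u\in\mathbb R^L$ there are random variables $F_1,\dots,F_L$, defined on a common probability space with $g$, such that*

1. $\sum_xF_x=\langle u,g\rangle^2-\|u\|^2$;
2. $\mathbb E[F_x\mid g_1,\dots,g_{x-1}]=\mathbb E[F_x\mid g_{x+1},\dots,g_L]=0$;
3. $\mathbb E|F_x|\le4u_x^2$.

**Proof.** If $u_x=0$, we set $F_x=0$ and take $g_x$ independent of everything else. So assume that all $u_x\ne0$. Let $t_x=\sum_{y\le x}u_y^2$ and $T=t_L$. Take a standard Brownian motion $W$ with natural filtration $(\mathcal F_t)$, and realize the noise as
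$$g_x=(W_{t_x}-W_{t_{x-1}})/u_x.$$
Let $\tau$ be the almost surely unique time at which $W$ attains its minimum on $[0,T]$, and put
$$P_t=W_0-\min_{[0,t]}W,\qquad R_t=W_T-\min_{[t,T]}W.$$
Define the nonnegative variables
$$X_x=R_{t_{x-1}}^2-R_{t_x}^2,\qquad Y_x=P_{t_x}^2-P_{t_{x-1}}^2,\qquad Z_x=2P_TR_0\,\mathbf 1\{t_{x-1}<\tau\le t_x\},$$
and set
$$F_x=X_x+Y_x-Z_x-u_x^2. \tag{1}$$
The sum of the $F_x$ is $(R_0-P_T)^2-T$, and $R_0-P_T=W_T-W_0=\langle u,g\rangle$. This proves the first claim.

Now consider a Brownian motion on any interval of length $s$. Let $P$ and $R$ be the heights of its starting point and its end point above its minimum. By the reflection principle and time reversal, both are distributed as $|\mathcal N(0,s)|$. Their difference is $\mathcal N(0,s)$. Hence
$$\mathbb EP=\mathbb ER,\qquad \mathbb EP^2=\mathbb ER^2=2\,\mathbb E[PR]=s. \tag{2}$$
In particular, $\mathbb EX_x=\mathbb EY_x=u_x^2$.

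We claim that for every $t\in[0,T]$,
$$\mathbb E\big[2P_TR_0\mathbf 1\{\tau>t\}\mid\mathcal F_t\big]=\mathbb E\big[P_T^2-P_t^2\mid\mathcal F_t\big]. \tag{3}$$
Let $\zeta$ be the first time $s\ge t$ at which $W_s=\min_{[0,t]}W$. On $\{\zeta\ge T\}$ both integrands vanish almost surely. On $\{\zeta<T\}$ we have almost surely $\tau>t$, $P_T=P_t+P$ and $R_0=R$, where $P,R$ belong to the path on $[\zeta,T]$. By the strong Markov property and (2), on this event
$$\mathbb E[2(P_t+P)R\mid\mathcal F_\zeta]=\mathbb E[2P_tP+P^2\mid\mathcal F_\zeta].$$
This gives (3).

Subtracting (3) at $t_x$ from (3) at $t_{x-1}$ and conditioning on $\mathcal F_{t_{x-1}}$, we get
$$\mathbb E[Z_x-Y_x\mid\mathcal F_{t_{x-1}}]=0.$$
The variable $X_x$ depends only on the increments after $t_{x-1}$, so $\mathbb E[X_x\mid\mathcal F_{t_{x-1}}]=u_x^2$. Therefore $\mathbb E[F_x\mid\mathcal F_{t_{x-1}}]=0$, which is one half of the second claim. The time reversal $W_t\mapsto W_{T-t}-W_T$ reverses the order of the sites and exchanges the roles of $X$ and $Y$, which gives the other half.

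Finally, each of the four terms in (1) has constant sign and absolute mean $u_x^2$. This is the third claim. ∎

**Theorem 3.** *Let $\bar E(w)=\mathbb E\,E(w+\sigma g)$. For all $u,w\in\mathbb R^L$,*
$$|\partial_u^2\bar E(w)|\le\frac{9J}{\sigma^2}\|u\|^2\qquad\text{and}\qquad \mathbb ED(u)\le\frac{9J}{\sigma^2}\|u\|^2.$$

**Proof.** The second bound follows from the first, since
$$\mathbb ED(u)=-\int_{-1}^1(1-|s|)\,\partial_u^2\bar E(su)\,ds.$$
For the first bound we absorb $w_xQ_x$ into $v_x$ and assume $w=0$. Shifting the integration variable moves $u$ into the Gaussian density:
$$\bar E(su)=\mathbb E\Big[E(\sigma g)\exp\Big(\frac{s\langle u,g\rangle}{\sigma}-\frac{s^2\|u\|^2}{2\sigma^2}\Big)\Big].$$
Since $E$ grows at most polynomially, we may differentiate twice under the expectation:
$$\sigma^2\partial_u^2\bar E(0)=\mathbb E\big[E(\sigma g)\,(\langle u,g\rangle^2-\|u\|^2)\big]. \tag{4}$$
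Write $E(\sigma g)=\sum_xe_x(g_x)+G(g)$, where $e_x(s)=\lambda_{\min}(v_x+\sigma sQ_x)$ is the energy of an isolated site.

The function $e_x$ is $\sigma$-Lipschitz. Its contribution to (4) is
$$u_x^2\,\mathbb E[e_x(g_x)(g_x^2-1)]=u_x^2\,\mathbb E[e_x'(g_x)g_x],$$
which is at most $\sigma u_x^2$ in absolute value.

To treat $G$, delete the bonds adjacent to site $x$. This changes the lowest eigenvalue by at most $2J$ and leaves three uncoupled pieces, one of which is site $x$. Hence
$$G=G_x^-(g_1,\dots,g_{x-1})+G_x^+(g_{x+1},\dots,g_L)+B_x(g),\qquad|B_x|\le2J, \tag{5}$$
with $G_x^\pm$ bounded. By Lemma 2, $\mathbb E[F_xG_x^\pm]=0$. The contribution of $G$ to (4) therefore satisfies
$$\Big|\sum_x\mathbb E[F_xG]\Big|=\Big|\sum_x\mathbb E[F_xB_x]\Big|\le8J\|u\|^2.$$
The total is at most $(8J+\sigma)\|u\|^2\le9J\|u\|^2$. ∎

This proof does not use charge conservation. It also applies to the free energy at any temperature, which, like the lowest eigenvalue, is additive over uncoupled pieces and $1$-Lipschitz in the operator norm. Taking $u=(1,\dots,1)$ shows that the mean charge density is a $9J/\sigma^2$-Lipschitz function of the chemical potential, uniformly in the length and the temperature.

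We can now answer the question of the introduction.

**Theorem 4.** *Let $a,a'$ be sites at distance $r\ge2$ in a chain of any length $L$.*

- *For bounded charges, put $\eta=\rho^2\sigma/(168J)$. Then, for every $\delta\in(0,1]$,*
$$\mathbb E\log C_{aa'}\le-\eta\log r,\qquad \mathbb P\big(C_{aa'}>r^{-\eta\sqrt\delta}\big)\le\delta,\qquad \mathbb EC_{aa'}\le\frac{2}{(\eta\log r)^2}.$$
- *For the Bose–Hubbard chain there are $\eta>0$ and $K$, depending only on $J,U,\mu,\sigma$, such that*
$$\mathbb E\log C_{aa'}\le K-\eta\log r.$$

*In both cases there is no condensate: $\mathbb E\Lambda/L\to0$ as $L\to\infty$.*

**Proof.** Consider bounded charges, and apply Lemma 1 with
$$t=\frac{\rho\sigma\sqrt\delta}{84J}\le1,\qquad\theta=t\sigma\sqrt\delta.$$
Let $S=\sum_{k\le r}D(\theta\chi_k/k)\ge0$. Since $\|\chi_k\|^2\le2k$, Theorem 3 gives $\mathbb ES\le18Jt^2\delta\ell_r$. By Markov's inequality, $S\le18Jt^2\ell_r$ with probability at least $1-\delta$. On that event,
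$$\log C_{aa'}\le\Big(-\rho t+\frac{42Jt^2}{\sigma\sqrt\delta}\Big)\ell_r=-\eta\sqrt\delta\,\ell_r.$$
This is the second bound. For the first, set $\delta=1$ and take expectations in Lemma 1. The third follows by integrating the quantiles:
$$\mathbb EC_{aa'}\le\int_0^1r^{-\eta\sqrt\delta}\,d\delta\le\frac2{(\eta\log r)^2}.$$

The largest eigenvalue of a matrix is at most its Frobenius norm, so
$$\Big(\frac{\mathbb E\Lambda}L\Big)^2\le\frac1{L^2}\sum_{x,y}\mathbb EC_{xy}^2. \tag{6}$$
The summands are uniformly bounded, and they tend to zero as $|x-y|\to\infty$, uniformly in $L$. Hence the right side tends to zero.

The Bose–Hubbard chain needs in addition a bound on the local density, and is treated in Appendix B. ∎

The order $J/\sigma^2$ in Theorem 3 is optimal. Take the Ising chain with $Q_x=\pm1$, $h_x=-JQ_xQ_{x+1}$ and $v_x=0$. If all interval sums of $w$ are smaller than $J$ in absolute value, then removing the first domain wall always lowers the energy, so $E(w)=-J(L-1)-|\sum_xw_x|$. Let $J/\sigma$ be large, let $L=\lfloor c(J/\sigma)^2\rfloor$ for a small constant $c$, and let $u=\sigma L^{-1/2}(1,\dots,1)$. By Kolmogorov's inequality, with probability at least $1/4$ this formula applies to $\sigma g$ and $\sigma g\pm u$, and also $|\sum_xg_x|\le\sqrt L/2$. Then $D(u)\ge\sigma\sqrt L$, so
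$$\mathbb ED(u)\ge\frac{\sqrt L}{4\sigma}\|u\|^2=\Omega(J/\sigma^2)\,\|u\|^2.$$

Theorem 4 fails without noise, as the ferromagnet shows. One also does not expect decay faster than a power in this generality, because Giamarchi and Schulz (1988) predict a phase with power-law correlations that survives weak disorder. We do not prove that prediction.

## 4 Conclusions

Gaussian noise can replace a spectral gap when one bounds the response of an extreme eigenvector. On a chain, Lemma 2 makes this bound proportional to the volume, with a constant of optimal order. As a result, a chain cannot break a $U(1)$ symmetry in its ground state once the charge is coupled to Gaussian noise, however weak. In particular, the disordered Bose–Hubbard chain does not condense.

Our results assume a fixed chemical potential and noise with a Gaussian component. Bounded noise, a fixed particle number, and a power law for the mean correlation remain open.

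## Appendix A. Proof of Lemma 1

Fix a unit ground state $\psi$, with energy $E_0=E(\sigma g)$. For $f\in\mathbb R^L$, let $\langle\cdot\rangle_f$ denote expectation in the normalized state proportional to $e^{Q(f)}\psi$. Define
$$\varepsilon_f=\langle H\rangle_f-E_0,\qquad\Phi(f)=\log\|e^{Q(f)}\psi\|+\log\|e^{-Q(f)}\psi\|.$$

We first bound $\varepsilon_f$. The vector $e^{Q(f)}\psi$ is an eigenvector of $e^{Q(f)}He^{-Q(f)}$ with eigenvalue $E_0$. Taking the real part of the expectation gives
$$E_0=\tfrac12\big\langle e^{Q(f)}He^{-Q(f)}+e^{-Q(f)}He^{Q(f)}\big\rangle_f.$$
The single-site terms commute with $Q(f)$. Put $d_x=f_x-f_{x+1}$. By charge conservation, conjugating $h_x$ by $e^{Q(f)}$ is the same as conjugating it by $e^{d_xQ_x}$. With $\mathrm{ad}_x=[Q_x,\cdot\,]$, we obtain
$$\varepsilon_f=\sum_x\big\langle(1-\cosh(d_x\,\mathrm{ad}_x))h_x\big\rangle_f. \tag{7}$$
The map $\mathrm{ad}_x$ has norm at most $2$, and $\cosh2d-1\le3d^2$ for $|d|\le1$. So if all $|d_x|\le1$,
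$$\varepsilon_{\pm f}\le3J\sum_xd_x^2. \tag{8}$$

Next we bound the derivative of $\Phi$. Since the charges commute,
$$\partial_u\Phi(f)=\langle Q(u)\rangle_f-\langle Q(u)\rangle_{-f}.$$
The variational principle gives
$$E(\sigma g-u)\le E_0+\varepsilon_f-\langle Q(u)\rangle_f,\qquad E(\sigma g+u)\le E_0+\varepsilon_{-f}+\langle Q(u)\rangle_{-f}.$$
Adding these inequalities,
$$\partial_u\Phi(f)\le\varepsilon_f+\varepsilon_{-f}+D(u). \tag{9}$$

We now build the profile $f^*=t\sum_{k\le r}\chi_k/k$ from zero, adding the *widest* layer first. This order keeps the energy of order $1/k$ while layer $k$ is added. For $k=r,\dots,1$, follow the segment
$$f=t\Big(\frac{s\chi_k}k+\sum_{j=k+1}^r\frac{\chi_j}j\Big),\qquad0\le s\le1.$$
Each $\chi_j$ jumps across at most two bonds, and different $j$ use different bonds. On this segment we therefore have
$$\sum_xd_x^2\le2t^2\sum_{j\ge k}j^{-2}\le4t^2/k,$$
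and (8) gives $\varepsilon_{\pm f}\le12Jt^2/k$. The velocity along the segment is $t/\theta$ times the vector $u=\theta\chi_k/k$. Integrating (9), starting from $\Phi(0)=0$, yields
$$\Phi(f^*)\le\frac t\theta\sum_{k=1}^r\Big(\frac{24Jt^2}k+D(\theta\chi_k/k)\Big). \tag{10}$$

Finally, $f^*_a=t\ell_r$ and $f^*_{a'}=0$, so conjugation by $e^{Q(f^*)}$ multiplies $A_aA_{a'}^*$ by $e^{\rho t\ell_r}$. Hence
$$\gamma^\psi_{aa'}=e^{-\rho t\ell_r}\big\langle e^{Q(f^*)}\psi,\;A_aA_{a'}^*\,e^{-Q(f^*)}\psi\big\rangle. \tag{11}$$
The Cauchy–Schwarz inequality gives $\log|\gamma^\psi_{aa'}|\le-\rho t\ell_r+\Phi(f^*)$. The bound (10) does not depend on $\psi$, and the lemma follows. ∎

## Appendix B. Proof of Theorem 4 for the Bose–Hubbard chain

The Hamiltonian conserves the particle number. Each sector has finite dimension, and the lowest energy in a sector tends to infinity with the particle number, because $U>0$. So ground states exist, and all vectors below lie in finitely many sectors. The letter $K$ denotes constants that depend only on $J,U,\mu,\sigma$. For $x\in\mathbb Z$, let
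$$M_x=\sum_{y=1}^L2^{-|x-y|}(1+|g_y|).$$
Each moment of $M_x$ is bounded uniformly in $x$ and $L$, and $M_{x\pm1}\le2M_x$.

**The local density.** Take a potential $V_y=\sigma g_y+w_y-\mu$ with $\|w\|_\infty\le\sigma$, and delete any set of bonds. Let $H'$ be the resulting Hamiltonian, and let $m_y=\langle n_y\rangle$ in one of its ground states. Applying $b_y$ cannot lower the energy, so
$$0\le\langle b_y^*[H',b_y]\rangle=-2U\langle n_y(n_y-1)\rangle-V_ym_y+J\sum_{z\sim y}\langle b_y^*b_z\rangle,$$
where $z$ runs over the remaining neighbors of $y$. By the Jensen and Cauchy–Schwarz inequalities,
$$2Um_y(m_y-1)\le|V_y|m_y+J\sum_{z\sim y}\sqrt{m_ym_z}.$$
Given $x$, choose $y$ to maximize $2^{-|x-y|}m_y$. Its neighbors satisfy $m_z\le2m_y$, so $2U(m_y-1)\le|V_y|+3J$. Therefore
$$m_x\le2^{-|x-y|}m_y\le KM_x. \tag{12}$$

Now take any state whose energy under $H$ exceeds $E_0$ by $\varepsilon$, and let $\mathbf 1_x$ be the $x$-th coordinate vector. Two uses of the variational principle, followed by (12), give
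$$\sigma\langle n_x\rangle\le\varepsilon+E(\sigma g)-E(\sigma g-\sigma\mathbf 1_x)\le\varepsilon+KM_x. \tag{13}$$

**The compressibility.** We show that
$$\mathbb ED(\theta\chi_k/k)\le K\theta^2/k\qquad\text{for }0<\theta\le\sigma. \tag{14}$$
It suffices to prove $|\partial_u^2\bar E(w)|\le K\|u\|^2$ for $u=\chi_k$ and $\|w\|_\infty\le\sigma$. We follow the proof of Theorem 3. All functions of $g$ there now have polynomial growth, and the $F_x$ have all moments.

Since $|e_x'(s)|\le K(1+|s|)$, the single-site terms contribute at most $K\|u\|^2$. In every state $|\langle h_x\rangle|\le J\langle n_x+n_{x+1}\rangle$. Using the ground states of the cut and uncut chains as trial states for each other, we get from (12) that (5) holds with $|B_x|\le KM_x$. So it remains to check that
$$\mathbb E\big[|F_x|\,|g_y|\big]\le K\qquad\text{for all }y\text{ and all }x\text{ in the support of }u.$$
For $y$ outside the support this follows from independence.

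Relabel the support as $1,\dots,T$, so that $t_x=x$ in Lemma 2. Let $\omega$ be the oscillation of $W$ on $[x-1,x]$, and put
$$\xi=(R_x+\omega)\mathbf 1\Big\{\min_{[x,T]}W\ge W_x-\omega\Big\},$$
$$\xi'=(P_{x-1}+\omega)\mathbf 1\Big\{\min_{[0,x-1]}W\ge W_{x-1}-\omega\Big\}.$$
Directly from the definitions,
$$X_x\le2\omega\xi,\qquad Y_x\le2\omega\xi',\qquad Z_x\le2\xi\xi'.$$
Condition on the increments in $[x-1,x]$. The left and right parts of the path remain independent Brownian motions.

For $s\ge x$, let $N_s$ be the martingale $W_s-W_x+\omega$ stopped at zero. Then $\xi\le N_T+\omega$ almost surely, and conditionally $\mathbb EN_T=\omega$. For $y>x$, conditionally,
$$\mathbb E[N_T|g_y|]=\mathbb E[N_y|g_y|]\le\mathbb E[(N_{y-1}+|g_y|)|g_y|]\le\omega+1.$$
Time reversal gives the same bounds for $\xi'$ and $y<x$, and for $y=x$ we have $|g_x|\le\omega$. So the conditional mean of $|F_x||g_y|$ is bounded by a fixed polynomial in $\omega$. Since $\omega$ has all moments, (14) follows.

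**The correlation.** Equation (7) now reads $\varepsilon_f=\sum_x(1-\cosh d_x)\langle h_x\rangle_f$. Together with (13), for $|d_x|\le1$ it gives
$$\varepsilon_f\le K\sum_xd_x^2(M_x+\varepsilon_f).$$
Along the path of Appendix A we have $\sum_xd_x^2\le4t^2$. For $t$ below a constant $t_0\le1$, the last term can therefore be absorbed into the left side. On the $k$-th segment this yields
$$\varepsilon_{\pm f}\le\Xi_k:=Kt^2\sum_{j\ge k}\frac{M_{a-j}+M_{a+j}}{j^2},\qquad\mathbb E\,\Xi_k\le\frac{Kt^2}k.$$
Integrating (9) with $\theta=t\sigma$ and using (14), we obtain
$$\Phi(f^*)\le S':=\frac1\sigma\sum_{k\le r}\big(2\Xi_k+D(\theta\chi_k/k)\big),\qquad\mathbb ES'\le Kt^2\ell_r.$$
In (11), with $\rho=1$, the Cauchy–Schwarz inequality produces the extra factor $(\langle n_a\rangle_{f^*}\langle n_{a'}\rangle_{-f^*})^{1/2}$. By (13),
$$C_{aa'}\le K(M_a+M_{a'}+\Xi_1)\,e^{-t\ell_r+S'}. \tag{15}$$
Jensen's inequality gives $\mathbb E\log C_{aa'}\le K-(t-Kt^2)\ell_r$. A small constant $t$ gives the power law.

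For the condensate, take $t=\ell_r^{-1/2}$ with $r$ large. Then $\mathbb ES'\le K$ and $t\ell_r\to\infty$. By (15), $C_{aa'}\to0$ in probability as $r\to\infty$, uniformly in $L$ and in the sites. By (12), $C_{aa'}^2\le KM_aM_{a'}$, and the right side has bounded second moment. Hence $\mathbb EC_{aa'}^2$ is uniformly bounded and tends to zero as $r\to\infty$. Inequality (6) gives $\mathbb E\Lambda/L\to0$. ∎
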